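# The bulk limit of binary segmentation and a transition in its stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary segmentation is routinely applied to records in which the number of transitions is proportional to the length $N$, a regime that its consistency theory does not reach. We analyze it for a scalar, stationary, finite-state Markov signal with positive transition probabilities, observed in Gaussian noise of unit variance. We prove that the fully grown segmentation tree has a bulk limit: every integrable local statistic obeys a law of large numbers. The usual stopping rule, which accepts a split when twice the log-likelihood ratio exceeds $\tau$, has a transition on the scale of the long-run variance $\sigma^2$ of the observations. For $\tau<\sigma^2$, the number of segments, the squared error and the complexity per observation converge, and the density of segments is positive. For $\tau\ge 3.42\,\sigma^2$, the expected number of segments is $O(N^{1-c})$ for some $c>0$. Consequently, the iterated-logarithm penalties of Wiggins and LaMont asymptotically report a vanishing fraction of the transitions. We do not locate the transition within this window.

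## I. Introduction

Many physical systems switch at random between a few states and are observed through noise. Change-point analysis, which goes back to Page [1], reconstructs the switching times. A standard algorithm is binary segmentation [2]: split the record where the likelihood improves most, and repeat on both parts while the improvement exceeds a threshold. This is also the one-dimensional regression tree [3].

A stationary system makes a number of transitions proportional to the length $N$ of the record. Wiggins and LaMont [4] use this observation to choose between two penalties derived from their Frequentist Information Criterion (FIC). They recommend the *local* penalty because it depends only on the mean segment length, so that a record twice as long should yield twice as many change points.

It is not obvious that any penalty achieves this. The algorithm works from the top down, so each short segment inherits its ends from decisions involving the whole record. These decisions might leave a trace that never fades. A single rejected split can also hide a large part of the record.

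Our goal is to settle both issues for a scalar Markov signal with positive transition probabilities in Gaussian noise. Theorem 1 shows that the local statistics of the fully grown tree forget the size of the record. Theorem 2 shows that the stopped algorithm has a positive limiting density of change points when its threshold is below the long-run variance $\sigma^2$. The density is zero when the threshold is at least $3.42\,\sigma^2$. These two constants do not depend on the jump sizes or the switching rates.

The consistency theorems for binary segmentation require the distance between change points to grow as a power of $N$ [5,6]. It is also well known that nearby changes can mask one another [7]. Other work treats false positives and calibration [8,9], the preference for cuts near the ends of a segment [3,10], and stopping thresholds of order $\log N$ [11]. The proportional regime appears in the running-time analysis of exact segmentation [12]. We know of no limit theorem for the greedy algorithm in this regime.

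Our proofs borrow three ideas. The constants $1$ and $3.42$ come from the slow points of Brownian motion, discovered by Kahane [13] and quantified by Davis, Greenwood and Perkins [14–16]. The notion of limit is close to Aldous's fringe distribution [17]. The comparison of extreme boundary conditions comes from statistical mechanics. The main new step is a modification of the data that forces three successive splits, after which the algorithm has almost forgotten, in distribution, how it began.

## II. Preliminaries

**The signal.** Let $(Z_i)_{i\in\mathbb Z}$ be a stationary Markov chain on a finite set, with all transition probabilities positive. Any finite irreducible continuous-time chain sampled at regular times has this property. We observe
$$X_i=\mu(Z_i)+\xi_i,$$
where the $\xi_i$ are independent standard normal variables, independent of the chain. This model is assumed throughout. The algorithm is unchanged by adding a constant to the data, so we take $\mathbb EX_i=0$.

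Let $S(0)=0$ and $S(i)-S(i-1)=X_i$, with linear interpolation. The long-run variance is
$$\sigma^2=\lim_{n\to\infty} n^{-1}\operatorname{Var}S(n)\ \ge 1 .$$
The *contents* of an integer interval $I=(a,b]$ are $(Z_i,X_i)_{i\in I}$. Positive constants $c,C$ may depend on the model and on parameters already fixed. We use three standard facts.

- **(F1)** There is a $\kappa$ such that the contents of $m$ disjoint intervals have a joint density between $\kappa^{-m}$ and $\kappa^m$ relative to the product of their laws. For fixed $m$, this density tends uniformly to one as the gaps grow.
- **(F2)** $S(nt)/(\sigma\sqrt n)$ converges in law to Brownian motion.
- **(F3)** The expected oscillation of $S$ on an interval of length $n$ is at most $C\sqrt n$.

**Information and gain.** For a path $x$ on $[a,b]$, let $\lambda$ be its chord, and put
$$w(t)=\sqrt{\frac{(t-a)(b-t)}{b-a}},\qquad z(s,t)=\frac{x(t)-x(s)}{\sqrt{t-s}} .$$
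For $a<j<b$ define
$$g_x(a,j,b)=\frac{x(j)-\lambda(j)}{w(j)}=\sqrt{\frac{b-j}{b-a}}\;z(a,j)-\sqrt{\frac{j-a}{b-a}}\;z(j,b).\tag{1}$$
Fitting separate means on the two sides of $j$ lowers the information $h$, the negative log-likelihood, by $g_S(a,j,b)^2/2$. The *cut* of $(a,b]$ is the leftmost lattice point that maximizes $|g_S|$. The *gain* is the maximum of $g_S^2$. Rescaling either axis multiplies $g$ by a constant and does not change the cut.

**The segmentation tree.** Start from a root interval and split every interval of length at least two at its cut. The intervals obtained are the *nodes* of the fully grown tree, denoted $\mathcal T_N$ when the root is $(0,N]$. The *stopped algorithm* with threshold $\tau>0$ splits an interval only if its gain exceeds $\tau$. We write $n_N(\tau)$ for its number of final segments. This number is nonincreasing in $\tau$.

**Square-root boundaries.** For Brownian motion $B$, the process $B(t)/\sqrt t$ is an Ornstein–Uhlenbeck process in the time $\log t$, with generator $\frac12(f''-yf')$. Let $\theta(K)$ be its principal Dirichlet eigenvalue on $(-K,K)$, which is strictly decreasing in $K$. The eigenfunction expansion gives the following estimates [18]. From any starting point, the probability of staying in this interval for time $\log Q$ is at most $CQ^{-\theta(K)}$. From zero, the probability of staying in it and ending in a given neighborhood of zero is at least $cQ^{-\theta(K)}$.

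The eigenfunction $1-y^2$ gives $\theta(1)=1$. Likewise $\theta(K_*)=1/2$, where $K_*\approx1.307$ is the positive zero of the even solution of $f''-yf'+f=0$:
$$f(y)=1-\frac{y^2}{2}-\frac{y^4}{24}-\frac{y^6}{240}-\frac{y^8}{2688}-\cdots .$$
All omitted terms are negative. Evaluating at $y^2=1.71$ shows that $2K_*^2<3.42$.

**Calm points.** A lattice point $p$ is *$K$-calm* for $x$ on an interval if $|x(t)-x(p)|\le K\sqrt{|t-p|}$ throughout that interval. Within the interval we then have
$$|z(s,t)|\le\sqrt2\,K\qquad\text{whenever } s\le p\le t .\tag{2}$$
The next two lemmas adapt the slow-point theorems [14–16] to our signal. They are proved in the Appendix.

**Lemma 1.** *Let $K>K_*$. There is a $c>0$ such that, for all large $n$, with probability at least $c$ some $p\in[n,2n]$ is $K\sigma$-calm for $S$ on $[0,3n]$.*

**Lemma 2.** *Let $\tau<\sigma^2$. The probability that a given site belongs to some interval of length greater than $R$ and gain at most $\tau$ is at most $CR^{-c}$.*

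## III. Shielding an interval from the rest of the record

**The envelope of a split.** Let $j$ be the cut of $(a,b]$ for an interpolated path $x$, and let $G=|g_x(a,j,b)|$. Since $w$ is concave,
$$|x-\lambda|\le Gw\quad\text{on }[a,b],\tag{3}$$
with equality at $j$.

Take $a\le s<j<t\le b$. The functional $x\mapsto g_x(s,j,t)$ is linear and annihilates affine functions. It is nonpositive on nonnegative functions that vanish at $j$. Therefore, with the sign of $g_x(a,j,b)$,
$$\pm g_x(s,j,t)\ \ge\ G\,g_w(s,j,t).\tag{4}$$

Put $y(t)=\frac12\log\frac{t-a}{b-t}$, $\alpha=y(j)-y(s)$ and $\beta=y(t)-y(j)$. The identity $t'-t=2w(t)w(t')\sinh(y(t')-y(t))$ gives
$$g_w(s,j,t)=\frac{\tanh(\alpha/2)+\tanh(\beta/2)}{\sqrt{2(\coth\alpha+\coth\beta)}} .\tag{5}$$
This is positive, increasing in $\alpha$ and $\beta$, and tends to one as both tend to infinity.

**Walls.** Two steep ramps prevent a long segment from being cut between them, except by a cut with a large local gain.

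**Lemma 3.** *Given $\delta\in(0,\frac12)$ and $B,\varepsilon>0$, the following holds for all sufficiently large $\Lambda$. Suppose $x$ has oscillation at most $B$ on $[0,4]$, and $x(t)-\Lambda t$ has oscillation at most one on each of $[-1,0]$ and $[4,5]$. Let $(a,b]$ have $a\le1$, $b\ge3$ and cut $j\in[\delta,4-\delta]$. Put $s=\max(a,0)$ and $t=\min(b,4)$, and suppose $|g_x(s,j,t)|\le B$. Then*
$$s-a,\quad b-t,\quad |x(s)-x(a)|,\quad |x(b)-x(t)|\ \le\ \varepsilon,$$
*and $G\le(1+\varepsilon)|g_x(s,j,t)|$.*

*Proof.* Constants depend only on $\delta$ and $B$. Suppose $a<-1$ and $b>5$. For large $\Lambda$, comparing mean slopes gives $g_x(0,j,5)<0<g_x(-1,j,4)$. This contradicts (4) for either sign. Hence $a\ge-1$ or $b\le5$.

In either case $\alpha,\beta\ge\frac12\log(1+\delta/5)$, so (4) and (5) give $G\le C$. Also $w\le\sqrt6$ on $[a,b]\cap[-1,5]$. By (3), the path is within $C$ of its chord there. Its values at $1$ and $3$ show that the slope of the chord is bounded.

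Thus $x$ has bounded oscillation on $[a,b]\cap[-1,5]$, which forces $s-a,\,b-t\le C/\Lambda$. By (3) again, $|x(s)-x(a)|\le C(s-a)+G\sqrt{s-a}$, and similarly at $b$. Finally $\alpha,\beta\to\infty$ as $\Lambda\to\infty$, so (4) and (5) give the bound on $G$. ∎

**Shields.** Calm points placed just inside the walls exclude the remaining cuts of large gain. Such a configuration has a probability bounded below at every large scale.

**Lemma 4.** *Let $\tau>2K_*^2\sigma^2$. Let $J$ be an interval of length $r\ge1$, and let $D\ge r$. With probability at least $1-C(r/D)^c$, every tree whose root contains the $D$-neighborhood of $J$ has a node that contains $J$, lies in this neighborhood, and has gain at most $\tau$.*

*Proof.* Choose $K>K_*$ with $2K^2\sigma^2<\tau$. Let $\delta$ be the reciprocal of a large integer. Map a window of length $6L$, with $\delta L$ an integer, onto $[-1,5]$, and let $x$ be $S/(\sigma\sqrt L)$ in these coordinates. Call the window a *shield* if:

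1. the wall conditions of Lemma 3 hold on $[-1,0]$ and $[4,5]$;
2. some $p\in[\delta,2\delta]$ is $K$-calm on $[0,3\delta]$, and some $q\in[4-2\delta,4-\delta]$ is $K$-calm on $[4-3\delta,4]$;
3. the oscillation on $[3\delta,4-3\delta]$ is at most $\delta$.

In a shield, the oscillation on $[0,4]$ is $O(\sqrt\delta)$. The points $p$ and $q$ are $(K+\sqrt\delta)$-calm on $[0,2]$ and $[2,4]$, respectively.

Let $(a,b]$ be the smallest node containing $(p,q]$. Its cut $j$ lies in $(p,q)$. With $s,t$ as in Lemma 3, equations (1) and (2) give
$$|g_x(s,j,t)|\le\sqrt2K+O(\sqrt\delta).$$
Indeed, one of the two terms in (1) is controlled by a calm point, and the other involves an interval of length at least one. Take $\delta$ small and then $\Lambda$ large. By Lemma 3, the node lies in the window and has gain at most $\tau$ in the original units.

It remains to find a shield. Center windows of lengths $6L_k$ at an end of $J$, where $L_k=Q^kL_0$, $Q\ge4$ is an integer, and $L_0$ is a large fixed multiple of $r$. Let $\mathcal F_k$ be generated by the contents of the $k$th window. Let $O_k\sqrt{L_k}$ be the oscillation of $S$ on it. By (F1) and (F3),
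$$\mathbb E[O_k\mid\mathcal F_{k-1}]\le \tfrac12O_{k-1}+C_0,$$
with $C_0$ independent of $Q$.

Choose $Q$ so large that, when $O_{k-1}\le4C_0$, the previous window uses at most a third of the oscillation allowed in condition 3. A shield is then produced by events on six further disjoint intervals: two walls, two calm stretches and two nearly flat stretches. By Lemma 1, (F1) and (F2), its conditional probability is at least some $c_0\in(0,1)$.

Put $\epsilon=c_0/(2C_0)$. Let $W_k=1+\epsilon O_k$ if none of the windows $1,\dots,k$ is a shield, and $W_k=0$ otherwise. When $W_{k-1}>0$,
$$\mathbb E[W_k\mid\mathcal F_{k-1}]\le\begin{cases}1-c_0/2+\epsilon O_{k-1}/2,&O_{k-1}\le4C_0,\\ 1+3\epsilon O_{k-1}/4,&O_{k-1}>4C_0.\end{cases}$$
Both bounds are at most $(1-c)W_{k-1}$. The probability of finding no shield therefore decays geometrically in $k$. At least $\log_Q(D/r)-C$ of the windows fit in the neighborhood. ∎

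## IV. A bulk limit for binary segmentation

**Local statistics.** A *local statistic* $\phi$ is a measurable function of the contents of an interval that vanishes on intervals longer than some $R$ and is integrable on each fixed interval.

**Theorem 1.** *For the signal of Section II and every local statistic $\phi$, there is a constant $\langle\phi\rangle$ such that*
$$\frac1N\sum_{I\in\mathcal T_N}\phi(I)\longrightarrow\langle\phi\rangle\qquad\text{in }L^1 .$$

The proof occupies this section. The left side has $L^1$ norm at most $\sum_{\ell\le R}\mathbb E|\phi((0,\ell])|$. By truncation and scaling, we may therefore assume $|\phi|\le1$.

Write $\Phi(J)$ for the sum of $\phi$ over the nodes contained in $J$. Then $|\Phi(J)|\le2|J|$, and $\Phi$ is additive over two adjacent intervals up to an error of at most $R$.

**Extreme boundary conditions.** A *boundary condition* $\omega$ for $J$ is a pair of finite real sequences, appended on the two sides of $J$ before the tree is grown. Let $\Sigma_J$ consist of the first and last hidden states in $J$ and the sum of the observations in $J$. Fix a regular conditional law of the contents given $\Sigma_J$, and define
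$$m^+_J=\sup_\omega\mathbb E[\Phi^\omega(J)\mid\Sigma_J],\qquad m^-_J=\inf_\omega\mathbb E[\Phi^\omega(J)\mid\Sigma_J].$$
These are extrema of a bounded Borel function over one of its arguments. They are therefore universally measurable, and are attained to within one by universally measurable choices $\omega^\pm(\Sigma_J)$ [19, Props. 7.47 and 7.50].

For $J'\subset J$, let $\mathcal G_{J'}$ be generated by $\Sigma_{J'}$ and the contents of $J\setminus J'$. It determines $\Sigma_J$. By the Markov property, the conditional law of the contents of $J'$ depends only on $\Sigma_{J'}$. Hence, for any boundary condition that is a function of $\Sigma_J$,
$$m^-_{J'}\le\mathbb E[\Phi(J')\mid\mathcal G_{J'}]\le m^+_{J'}.\tag{6}$$

Use $\omega^+$, and divide $J$ into blocks $J_i$ of length $\ell$ and a remainder. Then
$$m_J^+\le\mathbb E\Big[\sum_i m^+_{J_i}\Bigm|\Sigma_J\Big]+O(|J|/\ell+\ell).$$
Taking expectations shows that $\mathbb Em_J^+/|J|$ has a limit $M^+$. The ergodic theorem, followed by $\ell\to\infty$, shows that the positive part of $m_J^+/|J|-M^+$ tends to zero in $L^1$. The same argument applies to $m^-$, so
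$$m_J^\pm/|J|\to M^\pm\quad\text{in }L^1.\tag{7}$$

Now let $J=(-L,5L]$ and $J'=(9L/4,11L/4]$, with $L$ a multiple of $12$. Under $\omega^+$, apply (6) to $J'$ and to the two parts of $J\setminus J'$. The three deficits from the upper bound are nonnegative, and their expectations sum to $o(L)$. Arguing likewise for $\omega^-$, we obtain
$$\mathbb E[\Phi^{\omega^\pm}(J')\mid\mathcal G_{J'}]/|J'|\to M^\pm\quad\text{in }L^1.\tag{8}$$
We will deduce that $M^+=M^-$.

**A modification of the data.** Measure time in units of $L$. We first choose $\rho$ small and $\delta$ much smaller than $\rho$. We then choose $H$ and $\Lambda$ large, and finally let $L\to\infty$. Until (10), $o(1)$ denotes a quantity that vanishes as $L\to\infty$ and then $H,\Lambda\to\infty$. The constants in $O(\cdot)$ do not depend on these parameters.

Let $F$ be continuous, with $F(0)=0$ and slopes
$$\Lambda,\ 1,\ 9,\ 0,\ 6,\ \Lambda$$
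on the six unit intervals of $[-1,5]$. Since $w$ is strictly concave, a nonzero maximum of $|g|$ for a polygonal path is attained only at vertices, as observed by Venkatraman [5]. The values of $g_F^2$ are:

| Segment | at $1$ | at $2$ | at $3$ |
|---|---|---|---|
| $(0,4]$ | **12** | 4 | 16/3 |
| $(1,4]$ | | **24** | 3/2 |
| $(2,4]$ | | | **18** |

The second and third splits have larger gains than the first. This will keep the right end of the segment fixed while they are made.

Independently of the data and of one another, draw $\eta$ uniformly from the lattice points of $[2,2+\rho]$, and $v_1,v_2$ uniformly from $[0,\rho]$. Put $e(t)=S(tL)/(H\sqrt L)$, and let $u$ maximize $e$ on the lattice points of $[\eta,\eta+\rho]$. Define
$$\tilde F(t)=\begin{cases}F(t),&-1\le t\le 3/2,\\ F(t-u+2)+v_1-v_2,&u\le t\le u+5/4,\\ F(t)+v_1,&7/2\le t\le5,\end{cases}$$
with linear interpolation in the two gaps. The slopes in the gaps are $9+O(\rho)$ and $6+O(\rho)$.

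The *modified observations* are the increments of $H\sqrt L\,x$, where
$$x=\tilde F+e .$$
The hidden states are unchanged. Let $\Phi^\pm$ denote the statistic for the modified data, with $\omega^\pm$ evaluated at the modified $\Sigma_J$.

The modified law has a density relative to the original law that is bounded in $L^2$ as $L\to\infty$. To see this, condition on the chain and on $\eta,v_1,v_2$. For each value of $u$, the modification translates $\xi$ by a vector $d_u$. The images of these translations are disjoint, because $u$ can be recovered as the maximizer of $x(t)-6t$ on the lattice points of $[\eta,\eta+\rho]$.

The density is thus at most $\exp(\max_u\langle d_u,\xi\rangle)$. Each $d_u$ has a bounded number of constant pieces, with entries $O(H\Lambda/\sqrt L)$. The Gaussian maximal inequality gives the $L^2$ bound.

The modification leaves $J'$ untouched, since $\tilde F$ is flat there. It also makes no use of the contents of $J'$. Their conditional law given $\mathcal G_{J'}$ is therefore the same as before. By (8) and the density bound,
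$$\mathbb E\,\Phi^\pm(J')/L\to M^\pm/2\qquad(L\to\infty).\tag{9}$$

**Three forced splits.** Let $\mathcal E$ be the event that $u$ is at least $\delta$ from both ends of $[\eta,\eta+\rho]$, and that $e$ has points
$$p_0\in[\delta,2\delta],\quad p_1\in[1+\delta,1+2\delta],\quad p_2\in[2+3\rho,2+4\rho],\quad q\in[4-2\delta,4-\delta]$$
that are $H^{-1/2}$-calm on all of $[-1,5]$.

To find such a point, divide the prescribed interval into $k$ blocks. By Lemma 1 and (F1), except with probability $(1-c)^k$, some block has a point in its middle third that is $2\sigma/H$-calm on the block. For fixed $k$, (F3) makes this point $H^{-1/2}$-calm on $[-1,5]$ with probability $1-o(1)$. Together with the arcsine law for $u$, this gives
$$\mathbb P(\mathcal E^c)=O(\sqrt{\delta/\rho})+o(1).$$

We work on $\mathcal E$, with an arbitrary boundary condition. By (1) and (2),
$$|g_e(s,j,t)|\le2H^{-1/2}\qquad\text{whenever }0\le s\le p_i<j<q\le t\le4 .$$

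For small $\rho$, take $s,t\in[0,4]$ within $4\rho$ of the ends of one of the tabulated segments. Then $g_{\tilde F}(s,\cdot,t)^2$ has its unique maximum at $1$, $u$ or $u+1$, respectively, with value within $O(\rho)$ of the bold entry. This follows from continuity, since only one vertex of $\tilde F$ is near the tabulated maximizer. By compactness of the parameter range, a uniform $o(1)$ perturbation moves the maximizer by $o(1)$.

*First split.* Let $(a,b]$ be the smallest node containing $(p_0,q]$. Lemma 3 applies with an absolute constant $B$. With $s=\max(a,0)$ and $t=\min(b,4)$, it gives
$$g_x(a,j,b)=g_{\tilde F}(s,j,t)+o(1)\quad\text{uniformly for }p_0<j<q .$$
The cut is therefore at $1+o(1)$, and the gain of $x$ is less than $13$. Moreover, $b=4+O(\delta)$ and $x(b)-x(7/2)=3+O(\delta)$.

The path $x$ is bounded on $[a,b]$ by an absolute constant. For $q\le j<b$ and $a\le a'\le5/2$, equation (1) thus gives
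$$g_x(a',j,b)=-(1+O(\delta))\,z(j,b)+O(\sqrt\delta).$$
Use this first with $a'=a$ to bound $z(j,b)$. It follows that $g_x(a',j,b)^2<14$ for all these $a'$ and $j$. No cut in $[q,b)$ can compete with the next two splits.

*Second split.* Suppose the current node is $(a',b]$ with $1-\delta\le a'\le p_1$. Its best candidate in $(p_1,q)$ is at $u+o(1)$ and has gain above $23$. Hence either the cut is at most $p_1$, leaving a right child of the same kind, or the cut is at $u+o(1)$.

In the second case the cut is exactly $u$. On $[u-\delta,u+\delta]$, the function $g_x(a',\cdot,b)$ is positive, and the curve $\lambda+g_x(a',u,b)\,w$ has slope between $5$ and $7$. Its slope for the unperturbed path is $6$. The curve meets $x$ at $u$. At the lattice points of this interval $e\le e(u)$, while $\tilde F$ has slope above $8$ to the left of $u$ and slope zero to the right. So $x$ lies strictly below the curve at every other lattice point there. Thus $(u,b]$ is a node.

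*Third split.* Suppose the current node is $(a',b]$ with $u\le a'\le p_2$. Its best candidate in $(p_2,q)$ is at $u+1+o(1)$ and has gain above $17$. Hence either the cut is at most $p_2$, again leaving a right child of the same kind, or it is at $u+1+o(1)$.

We eventually reach a node that contains $J_u=(u+1/4,u+3/4]$ and lies in $(u,u+5/4]$. All cuts leading to it from $(u,b]$ lie in $(u,u+5/4]$. They can therefore be computed from the modified contents of that interval, together with $b-u$ and $x(b)-x(u)$.

**Loss of memory.** Let $V$ be the original contents of $(\eta,\eta+4/3]$, indexed from its left end. It determines $u-\eta$ and the modified contents of $(u,u+5/4]$. We have shown that, on $\mathcal E$,
$$\Phi^\pm(J_u)=\Psi\big(V,\ b-\eta,\ x(b)-x(u)\big)$$
for a single function $\Psi$, which we may take to satisfy $|\Psi|\le L$. We now show that the law of its argument is almost independent of the boundary condition.

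Let $A=(3/2,7/2]$, and let $Y$ be the original contents of $J\setminus A$. Put
$$T_1=x(7/2)-x(3/2),\qquad T_2=x(7/2)-x(u).$$
Follow the segment containing $A$ in a run that forbids cuts in the interior of $A$, until its first cut in $[1/2,3/2]$. This run, including its boundary condition, is determined by $(Y,T_1)$. On $\mathcal E$ it agrees with the true run through the first split.

Consequently there are functions $\tilde b^\pm$ and $\gamma^\pm$ of $(Y,T_1)$ that agree on $\mathcal E$ with $b$ and $x(b)-x(7/2)$. We may take $\tilde b^\pm=4+O(\delta)$ and $\gamma^\pm=3+O(\delta)$ everywhere, by using the values $4$ and $3$ whenever these bounds fail.

By stationarity and (F1), the triple $(V,\eta,Y)$ is within $o(1)$ of a product law in total variation. Also,
$$T_1=15/2+v_1+r_1,\qquad T_2=3+v_2+r_2,$$
where $r_1,r_2$ depend only on the original data and $\eta$, and $\mathbb E|r_i|=O(1/H)$. Hence $(V,\eta,Y,T_1,T_2)$ is within $o(1)$ of a product law in which $T_1$ and $T_2$ are uniform on intervals of length $\rho$.

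Under this product law, condition on $(Y,T_1)$. The vector $(V,\tilde b^\pm-\eta,T_2+\gamma^\pm)$ is obtained from $(V,4-\eta,T_2+3)$ by translating two uniform coordinates by $O(\delta)$, the first by a lattice vector. This changes its law by $O(\delta/\rho)$.

Finally, $\Phi^\pm(J_u)$ and $\Phi^\pm(J')$ differ by $O(\rho L+R)$. Equation (9) gives
$$0\le M^+-M^-\le O\big(\rho+\sqrt{\delta/\rho}\,\big)+o(1).\tag{10}$$
Let $H,\Lambda\to\infty$, then $\delta\to0$, then $\rho\to0$. We conclude that $M^+=M^-$, and call the common value $\langle\phi\rangle$.

**Concentration.** Return to $\mathcal T_N$. Divide $(0,N]$ into $k$ nearly equal intervals $J_i$, and put $\Delta_i=\Phi(J_i)/|J_i|-\langle\phi\rangle$. These variables are bounded. By (6) and (7), $\mathbb E[\Delta_i\mid\mathcal G_{J_i}]\to0$ in $L^1$ as $N\to\infty$.

Suppose that $i$ is farther than $2\sqrt k$ from $0$, $k$ and $l$. By Lemma 4, except with probability $Ck^{-c}$, some node contains $J_i$ and misses $J_l$. On this event $\Delta_l$ is unchanged if cuts in the interior of $J_i$ are forbidden. With that prohibition it is $\mathcal G_{J_i}$-measurable. Therefore
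$$\limsup_{N\to\infty}|\mathbb E\Delta_i\Delta_l|\le Ck^{-c}.$$
The remaining pairs form a fraction $O(k^{-1/2})$ of all pairs. So $\mathbb E(k^{-1}\sum_i\Delta_i)^2\to0$ as $N\to\infty$ and then $k\to\infty$. This proves Theorem 1. ∎

**Maximal short nodes.** Theorem 1 also applies to the sum of a local statistic $\psi$ over the *maximal* nodes of length at most $R$. For $2\le|I|\le R$, take $\phi(I)=\psi(I)-\psi(I')-\psi(I'')$, where $I',I''$ are the children of $I$. Take $\phi=\psi$ on single sites. The sum of $\phi$ then telescopes.

## V. The relation between the threshold and the long-run variance

Let $\hat\mu$ be the fit obtained by averaging the data on each final segment. Following [4], the complexity $\mathcal K_N$ is the expected excess of the information of a replicate over that of the fitted data. We give the replicate the same hidden path and independent noise, so that $\mathcal K_N=\mathbb E\sum_i\xi_i\hat\mu_i$.

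**Theorem 2.** *Consider the stopped algorithm on the signal of Section II.*

*(a) Let $0<\tau<\sigma^2$. Let $\psi$ be a measurable function of the contents of an interval, with $|\psi(I)|\le C\sum_{i\in I}(1+X_i^2)$. Then $N^{-1}\sum_I\psi(I)$, summed over the final segments, converges in $L^1$ to a constant. In particular,*
$$\frac{n_N(\tau)}{N}\to\nu(\tau)>0,$$
*and both $N^{-1}\sum_i(\hat\mu_i-\mu(Z_i))^2$ and $\mathcal K_N/N$ converge.*

*(b) Let $\tau>2K_*^2\sigma^2$; it suffices that $\tau\ge3.42\,\sigma^2$. Then $\mathbb E\,n_N(\tau)\le CN^{1-c}$ for some $c\in(0,1)$.*

*Proof.* (a) Consider the variant that splits every segment longer than $R$ and applies the threshold to the others. Its sum of $\psi$ is the sum of a local statistic over the maximal nodes of length at most $R$. After division by $N$, it converges by Theorem 1.

The variant differs from the stopped algorithm only inside final segments of the latter that are longer than $R$. By Lemma 2, each site lies in such a segment with probability at most $CR^{-c}$. By the Cauchy–Schwarz inequality, the two normalized sums differ in $L^1$ by at most $CR^{-c/2}$, uniformly in $N$. Letting $R\to\infty$ proves convergence.

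For large $R$, on average at least half of the sites lie in final segments of length at most $R$. Hence $\nu(\tau)\ge1/(2R)$. The squared error and $\sum_i\xi_i\hat\mu_i$ are both sums of the permitted form.

(b) Apply Lemma 4 to $J=(j-1,j+1]$. If a node containing $J$ has gain at most $\tau$, the stopped algorithm cannot cut at $j$. The probability of a cut at $j$ is thus at most $C\min(j,N-j)^{-c}$. Summing over $j$ finishes the proof. ∎

Since $n_N(\tau)$ is monotone, we may define the critical threshold $\tau_c$ as the supremum of those $\tau$ for which $\limsup_N\mathbb En_N(\tau)/N>0$. Theorem 2 gives
$$\sigma^2\le\tau_c<3.42\,\sigma^2 .$$

## VI. Applications

**Penalties that grow with the segment length.** With $n$ current segments, the local FIC rule of [4] has gain threshold $4\overline U(N/n)$. Here $\overline U(\ell)$ is half the expected gain of $\ell$ observations of pure noise, and it tends to infinity with $\ell$. The threshold of the global rule is at least as large. Both are covered by the following statement.

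**Corollary 1.** *Let $t(\ell)\to\infty$. Suppose a segment is split only if its gain exceeds $t(\ell)$, where $\ell$ is its own length. Then the expected number of final segments is $O(N^{1-c})$. The same holds if $\ell$ is the current mean segment length, in whatever order the segments are examined.*

*Proof.* Put $\tau=4\sigma^2$, and choose $R$ with $t(\ell)\ge\tau$ for $\ell\ge R$. In the first case, the only final segments of the $\tau$-algorithm that can be split further have length less than $R$. The output has at most $Rn_N(\tau)$ segments.

In the second case, the threshold is at least $\tau$ while there are at most $N/R$ segments. If $n_N(\tau)\le N/R$, the output therefore has at most $n_N(\tau)$ segments. Otherwise it has at most $N<Rn_N(\tau)$. Apply Theorem 2(b). ∎

When $\mu$ is not constant, the true number of transitions grows linearly. The local FIC rule thus asymptotically reports a vanishing fraction of them, although its penalty depends only on $N/n$.

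**Pruning instead of stopping.** One may instead grow the whole tree and minimize $h+\tau n/2$ over all partitions of $(0,N]$ into nodes, as in cost-complexity pruning [3]. Writing $\bar X_I$ for the mean on $I$, this amounts to computing
$$P_N(\tau)=\max\sum_I\big(|I|\bar X_I^2-\tau\big).$$

**Corollary 2.** *For every $\tau>0$, $P_N(\tau)/N$ converges in $L^1$ to a constant $P(\tau)$, and $P$ is convex. Wherever $P$ is differentiable, the number of selected segments divided by $N$ converges in probability to $-P'(\tau)$.*

*Proof.* If the maximum is restricted to nodes of length at most $R$, convergence follows from Theorem 1. Refine the longer members of an unrestricted optimum into maximal nodes of length at most $R$. The objective falls by at most
$$\sum_{i\le N}\ \sup_{I\ni i,\ |I|>R}\bar X_I^2\;+\;\tau\,\#\{I\in\mathcal T_N:|I|>R\}.$$
The first term has expectation $N\varepsilon_R$ with $\varepsilon_R\to0$, by the ergodic theorem and its $L^2$ maximal inequality. Each node counted in the second term is the smallest node containing $(j-1,j+1]$, where $j$ is its cut. By Lemma 4, their expected number is at most $CNR^{-c}+2R$.

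Let $N\to\infty$ and then $R\to\infty$. Finally, $P_N$ is convex in $\tau$, and minus the selected number of segments is a subgradient. ∎

**A two-state system.** For two levels separated by $\Delta$, with switching probabilities $k_1$ and $k_2$,
$$\sigma^2=1+\Delta^2\,\frac{k_1k_2(2-k_1-k_2)}{(k_1+k_2)^3}.$$
This tends to one as $k_1\to0$ with $k_2$ and $\Delta$ fixed. However high or long-lived a state may be, if it is visited rarely enough then even the low threshold $\tau=4$ yields zero limiting density of change points. This is a quantitative form of the masking effect [7].

## VII. Discussion

For the signals studied here, greedy splitting has a well-defined bulk limit. Whether the stopped algorithm reaches that limit depends on how its threshold compares with the long-run variance. Below $\sigma^2$, the number of change points is proportional to the length of the record, as anticipated in [4], and the complexity per observation converges. At or above $3.42\,\sigma^2$, most of the record ends in long unsplit segments.

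These statements are asymptotic. When $\sigma^2$ is large, an iterated-logarithm threshold reaches it only for records far longer than any experiment. Corollary 1 therefore does not conflict with good performance on such data.

We have not determined $\tau_c$, shown that $\tau_c/\sigma^2$ is independent of the model, or proved convergence of the stopped algorithm inside the remaining window. Theorem 1 identifies limiting frequencies. It does not show that two runs on overlapping records choose the same individual change points. Our proofs also use scalar observations and Gaussian noise.

## Appendix

### 1. Existence of calm points

*Proof of Lemma 1.* Choose $K_*<K'<K$, $\epsilon=(K-K')/2$, and $\gamma$ with $2\theta(K')<\gamma<1$. Let $Q\ge4$ be an integer. For $k\ge0$, let $A_k(p)$ be the event that, for both signs,
$$|S(p\pm t)-S(p\pm Q^k)|<K'\sigma\sqrt t\qquad(Q^k\le t\le Q^{k+1}),$$
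$$|S(p\pm Q^{k+1})-S(p\pm Q^k)|<\epsilon\sigma Q^{(k+1)/2}.$$
Let $A_{-1}(p)$ be the event that $|X_p|,|X_{p+1}|<\epsilon\sigma$. Let $l$ be minimal with $Q^l\ge2n$. If $p\in[n,2n]$ and $A_k(p)$ holds for all $-1\le k<l$, summing a geometric series shows that $p$ is $K\sigma$-calm on $[0,3n]$.

These events involve disjoint increments. By (F1) and (F2), for large $k$ the conditional probability of $A_k(p)$ given the increments nearer to $p$ is at least $cQ^{-2\theta(K')}$, with $c$ independent of $Q$. Fix $Q$ so large that this exceeds $Q^{-\gamma}$. For the finitely many remaining $k$, the Gaussian noise and (F1) give a positive lower bound. Thus
$$\pi(k,l):=\mathbb P\Big(\bigcap_{k\le i<l}A_i(p)\Big)\ge cQ^{-\gamma(l-k)}\qquad(k\le l).$$
Empty intersections have probability one. Write $\pi=\pi(-1,l)$.

Suppose $Q^k\le|p-p'|<Q^{k+1}$. Keep the conditions with $i<k-1$ at both points, and those with $i\ge k+2$ at $p$. By (F1), the probability that both points succeed is at most
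$$C\,\pi(-1,k-1)^2\,\pi(k+2,l).$$
Also by (F1), $\pi\ge c\,\pi(-1,k-1)\,\pi(k+2,l)$. The joint probability is therefore at most $C\pi^2(n/|p-p'|)^\gamma$.

The number of successful points in $[n,2n]$ has mean at least $n\pi$. Since $\gamma<1$ and $\pi\ge cn^{-\gamma}$, its second moment is at most $Cn^2\pi^2$. The second-moment inequality completes the proof. ∎

### 2. Long intervals with small gain

*Proof of Lemma 2.* Choose $\sqrt\tau/\sigma<K<K'<1$ and $1<\gamma<\theta(K')$. We first show that
$$\mathbb P\big(|S(t)|\le K\sigma\sqrt t\ \text{ for }1\le t\le m\big)\le Cm^{-\gamma}.\tag{11}$$
On this event, for each $k$ with $Q^{k+1}\le m$, some $y$ in a fixed finite grid in $[-K,K]$ satisfies
$$|y\sigma Q^{k/2}+S(t)-S(Q^k)|\le\tfrac12(K+K')\sigma\sqrt t\qquad(Q^k\le t\le Q^{k+1}).$$
These conditions involve disjoint increments. By (F2), each has probability at most $CQ^{-\theta(K')}$ for large $k$, with $C$ independent of $Q$. Choose $Q$ with $\kappa CQ^{-\theta(K')}\le Q^{-\gamma}$. Then (F1) gives (11).

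Now suppose the given site lies in an interval $(a,b]$ with length in $[n,2n)$ and gain at most $\tau$. Choose $\epsilon>0$ with $\gamma(1-3\epsilon)>1$. By (F3), except with probability $Cn^{-\epsilon}$, every interval of such a length through the site has a chord of slope at most $n^{-1/2+\epsilon}$ in absolute value. For large $n$, inequality (3) then gives
$$|S(a+t)-S(a)|\le K\sigma\sqrt t\qquad(1\le t\le n^{1-3\epsilon}).$$
There are at most $2n$ choices of $a$. By (11), the total probability is at most $Cn^{-\epsilon}+Cn^{1-\gamma(1-3\epsilon)}$. Sum over $n=R,2R,4R,\dots$ ∎
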